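# A Central Limit Theorem for Cross-Fitting with Arbitrary Learners: Normality and Inference at No Cost in Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual theory of cross-fit augmented inverse probability weighting (AIPW) requires the nuisance estimates to converge. When the dimension is comparable to the sample size they do not. Jiang, Mukherjee, Sen and Sur showed, in a Gaussian linear-logistic model, that the variance then inflates and the folds become correlated. For general learners the estimator need not even be asymptotically normal. We show that normality can be restored without any loss of accuracy. Consider a finite list of cross-fit estimators with bounded, conditionally unbiased scores. We construct a data-dependent reweighting of their learners' fits that satisfies a studentized central limit theorem. Its asymptotic risk is at most that of every convex combination of the original estimators, simultaneously for squared error and all convex Lipschitz losses. The comparison holds at each distribution, and not only in the worst case. Nothing is assumed about the dimension, the covariate law, or the consistency, convergence or stability of the learners. The result covers randomized experiments and observational studies with a parametric propensity score.

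## 1. Introduction

Treatment effects are now routinely estimated by inserting machine learning fits into a doubly robust score. We observe $n$ i.i.d. copies of $Z=(X,A,Y)$, with covariates $X$, binary treatment $A$ and outcome $Y$. Under the usual identification conditions, the average treatment effect is $\tau=\mathbb E[m_1(X)-m_0(X)]$, where $m_a(x)=\mathbb E[Y\mid A=a,X=x]$. Given fitted outcome regressions and a fitted propensity score, the AIPW score is

$$\psi(Z)=\hat m_1(X)-\hat m_0(X)+\frac{A(Y-\hat m_1(X))}{\hat\pi(X)}-\frac{(1-A)(Y-\hat m_0(X))}{1-\hat\pi(X)}.\tag{1}$$

Cross-fitting trains this score on part of the data, evaluates it on the rest, and averages over splits. If the fitted score converges, the result behaves like an i.i.d. average [8].

Jiang, Mukherjee, Sen and Sur [15] studied what happens when it does not converge. With proportionally many Gaussian covariates, least squares outcome fits and logistic propensity fits, they proved a central limit theorem (CLT) with an inflated variance and non-negligible covariances between folds. They also observed that tuning for prediction fails to minimize this variance. In presenting that work, Sur [21] asked for feasible inference, other covariate laws, better tuning, and analogues for general machine learning methods.

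The direct analogue is false. Take a trial with $\pi\equiv1/2$ and efficiency bound $\sigma^2$, and put $\xi=2A-1$. Suppose that a learner trained on $S$ returns $\hat m_a=m_a-\frac12\operatorname{sgn}\sum_{i\in S}\xi_i$. The two-fold estimator then satisfies

$$\sqrt n(\hat\tau_{\rm cf}-\tau)\xrightarrow{d}\sigma G_0+\frac{G_1\operatorname{sgn}G_2+G_2\operatorname{sgn}G_1}{\sqrt2},\tag{2}$$

with independent standard normal $G_0,G_1,G_2$. This limit is not normal, and the usual variance estimate is too small. An analyst with a black-box learner cannot easily exclude such behavior.

The right question is therefore whether one must give up accuracy to obtain normal inference from an arbitrary learner. We prove that one need not.

### 1.1. Our contributions

1. We construct a reweighted cross-fit estimator and a standard error for which the studentized CLT holds for **every** learner with bounded, conditionally unbiased, nondegenerate scores (Theorem 3.1). The standard error accounts for the cross-fit covariance.

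2. We prove that this estimator is asymptotically at least as accurate as the cross-fit estimators it was built from, at every distribution and for all convex Lipschitz losses as well as squared error (Theorem 3.2). In particular, it keeps any gain from negative cross-fit covariance.

3. We deduce a counterpart of the convolution theorem: each limit law of a cross-fit estimator is a mean-preserving spread of the limit law of ours (Corollary 3.3). We also obtain oracle tuning for the variance over any finite grid.

Conditional unbiasedness is a real restriction. It allows arbitrary, inconsistent outcome fits, but it fails in the model of [15], where the propensity fit is inconsistent too. Our results therefore do not contain theirs. They are also asymptotic: the rates in our proof are very slow, and we do not propose the construction as a practical algorithm.

**Organization.** Section 2 gives the setting, the estimator and the background. Section 3 states the results and Section 4 applies them. Section 5 derives them from four ingredients, which are proved in the appendices. Section 6 concludes.

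### 1.2. Notation

For a vector $x\in\mathbb R^n$ and an $n\times n$ matrix $b$, put

$$|x|^2=\frac1n\sum_jx_j^2,\qquad |b|^2=\frac1n\sum_{j,k}b_{jk}^2,\qquad \operatorname{tr}_nb=\frac1n\operatorname{tr}b.$$

Thus $|\operatorname{tr}_n(bc)|\le|b||c|$. The inner product $\langle\cdot,\cdot\rangle$ corresponds to $|\cdot|$, while $\|\cdot\|$ is the ordinary Euclidean norm. We write $Z_T=(Z_i)_{i\in T}$, $Z_{-j}=Z_{[n]\setminus j}$ and $Pf=\int f\,dP$. The random set $R_p\subseteq[n]$ contains each index independently with probability $p$, independently of everything else. The variable $G$ is standard normal and independent of the data.

## 2. Setup

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$, and let $\tau$ be the target. All objects, including the sample space, may change with $n$.

A *learner* maps the observations indexed by an ordered tuple $S$ of distinct indices, possibly empty, to a score function $\psi_S$. It may split $S$ further among several nuisances. Randomized learners are covered by attaching an independent seed to each observation.

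Fix $\rho\in(0,1)$ and an integer $N$. We are given $N$ *cross-fit estimators*

$$\hat\tau^\lambda=\sum_{|S|\le\rho n}\ \sum_{j\notin S}w^\lambda_{S,j}\,\psi^\lambda_S(Z_j),\qquad\lambda\in[N],\tag{3}$$

where each $w^\lambda$ is a nonrandom probability vector. This includes sample splitting and single or repeated cross-fitting with a fixed number of folds. The label $\lambda$ may index algorithms, tuning parameters or splitting schemes. For $\alpha$ in the probability simplex, put $\hat\tau_\alpha=\sum_\lambda\alpha_\lambda\hat\tau^\lambda$.

The following conditions are to hold for all $\lambda$ and $S$, with fixed $M,\delta>0$.

- **(B) Boundedness.** $\sup_z|\psi^\lambda_S(z)|\le M$.
- **(U) Conditional unbiasedness.** $P\psi^\lambda_S=\tau$. More generally, it suffices that $\mathbb P(|P\psi^\lambda_S-\tau|>n^{-1/2-\delta})\le\exp(-n^\delta)$.
- **(V) Nondegeneracy.** There is a function $h$, the same for all fits, with $Ph=0$, $\sup|h|\le M$, $Ph^2\ge\delta$ and $|P(\psi_S^\lambda h)-Ph^2|\le n^{-\delta}$.

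Condition (V) is used only to divide by the standard error. For AIPW scores, $h$ is the efficient influence function.

**Definition 2.1.** A *field* $a$ assigns to each $T\subseteq[n]$ a vector $a(T)\in\mathbb R^n$ that is a function of $Z_T$ and vanishes outside $T$. It is *admissible* if, for $j\in T$, the entry $a_j(T)$ is a convex combination of values $\psi_S^\lambda(Z_j)$ with $S\subseteq T\setminus j$, and the weights depend only on $Z_{T\setminus j}$.

So an admissible field lists the out-of-sample scores that a procedure would produce on each sub-dataset. For any set function $f$, define deletion and thinning by

$$D_kf(T)=f(T)-f(T\setminus k),\qquad B_pf(T)=p^{-1}\,\mathbb E_{R_p}f(T\cap R_p).$$

The Jacobian $Da$ of a field has entries $(Da)_{jk}=D_ka_j$. Its diagonal is $a$ itself. Thinning preserves admissibility, because $(B_pa)_j(T)$ is the mean of $a_j(T\cap R_p)$ given $j\in R_p$.

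The estimator is built in four steps.

**(i) Symmetrize.** Draw a length $\kappa$ with the law of $|S|$ under $w^\lambda$. Then draw a uniform tuple $S$ of length $\min(\kappa,|T|-1)$ from $T\setminus j$. For $j\in T$, let $y_j^\lambda(T)$ be the mean of $\psi_S^\lambda(Z_j)$ over these draws. Put $t=\rho^{1/4}$ and, for $\omega=(\lambda,R)$,

$$f_\omega(T)=t^{-1}(B_ty^\lambda)(T\cap R).$$

Let $\mu$ be the law of $\omega$ when $\lambda$ is uniform and $R=R_t$.

**(ii) Reweight.** Take an admissible field $u$ and an integer $\Lambda\ge1$, and put $\varepsilon=\Lambda^{-1/2}$. For $\zeta>0$, let $\nu_{T,\zeta}$ be the law of $\omega$ that minimizes

$$\mathbb E_\nu\operatorname{tr}_n\!\big(Du(T)\,Df_\omega(T)\big)+\frac\varepsilon2\,|\mathbb E_\nu f_\omega(T)|^2+\zeta\,\mathrm{KL}(\nu\|\mu).\tag{4}$$

Define

$$a_j^\zeta(T)=\mathbb E_{\nu_{T\setminus j,\zeta}}f_{\omega,j}(T),\qquad \mathcal A(u,\Lambda)=B_{1-n^{-3/4}}\Big(\frac1\Lambda\sum_{r=\Lambda+1}^{2\Lambda}a^{2^{-r}}\Big).\tag{5}$$

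**(iii) Iterate.** Start from $u_{0,j}(T)=1\{j\in T\}\psi^1_\emptyset(Z_j)$ and $\eta_0=n^{-1/4}$. For $l=0,\dots,L-1$, put $\Lambda_l=\lfloor\log\log\log(1/\eta_l)\rfloor$, or $\Lambda_l=1$ if this is undefined or smaller than one. Set $\eta_{l+1}=\Lambda_l^{-1/4}$ and

$$u_{l+1}=B_{1-L^{-2}}\Big(\frac{l}{l+1}u_l+\frac1{l+1}\mathcal A(u_l,\Lambda_l)\Big).\tag{6}$$

**(iv) Output.** With $u=u_L$ and everything evaluated at $T=[n]$, set

$$\hat\tau=\frac1n\sum_ju_j,\qquad \hat\sigma^2=\Big(\frac1n\sum_j(u_j-\hat\tau)^2+\frac1n\sum_{j\ne k}(D_ku_j)(D_ju_k)\Big)_+.\tag{7}$$

The first sum in $\hat\sigma^2$ is the usual variance estimate. The second estimates the cross-fit covariance.

### 2.1. Background

**Convergent or stable learners.** Double machine learning [8] and regression adjustment in experiments [22] rely on nuisance estimates that settle down. Fava [10] needs only convergence to an arbitrary limit. CLTs for cross-validation [1, 2] assume algorithmic stability. The closest result to Theorem 3.1 that we know is due to Fava [11]. It allows non-negligible correlation between folds, under mean-square stability and a locality condition. By (2), some such condition is necessary if the estimator is left unchanged.

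**Proportional asymptotics.** Beyond [15], the papers [5, 7, 24] analyze or construct treatment effect estimators with inconsistent nuisances. They exploit generalized linear models and specific assumptions on the design. If only the sizes of the nuisance errors are known, the product bias of AIPW cannot be removed [16]. This motivates (U).

**Sequential splitting.** Scoring each observation with a fit trained on its predecessors gives a martingale CLT without convergence of the learner [17]. This has a cost. If the learner is useless below $\rho n$ observations, only the last $(1-\rho)n$ scores benefit from it.

**Ingredients from earlier work.** The covariance term in (7) is a discrete form of the Skorokhod isometry, and a leave-two-out version appears in [23]. Our Stein argument is modeled on Gaussian results in which a small operator norm of a derivative yields normality or mixed normality [3, 6, 18]. The fact that subsampling bounds deletion effects for any algorithm is due to [19]. Problem (4) resembles Q-aggregation [9], the entropy bound in Appendix C is in the spirit of [13], and (6) is a Frank–Wolfe iteration [12].

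**What is different here.** The CLTs above assume, or verify for a particular model, that the learner is insensitive to its data in a suitable sense. We create this insensitivity by reweighting, and we show that the reweighting can be steered so that risk does not increase.

## 3. Main Results

There is a sequence $L=L_n\to\infty$, depending only on $(M,\delta,\rho,N)$, for which the following statements hold. They hold along every sequence of distributions, learners and schemes (3) satisfying the stated conditions. In particular, they are uniform.

**Theorem 3.1 (Central limit theorem).** *Assume (B) and (U). For every bounded Lipschitz $g:\mathbb R^2\to\mathbb R$,*

$$\mathbb E\,g\big(\sqrt n(\hat\tau-\tau),\hat\sigma\big)-\mathbb E\,g(\hat\sigma G,\hat\sigma)\to0,\qquad \mathbb E\hat\sigma^2-n\,\mathbb E(\hat\tau-\tau)^2\to0.$$

*If (V) also holds, then*

$$\frac{\sqrt n(\hat\tau-\tau)}{\hat\sigma}\xrightarrow{d}\mathcal N(0,1).$$

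We do not claim that $\hat\sigma$ converges to a constant. The quality of an arbitrary learner may hinge on whether a rare observation appears in the sample.

**Theorem 3.2 (No loss of accuracy).** *Assume (B) and (U). Let $\varphi(x)=x^2$, or let $\varphi$ be any convex Lipschitz function. Then*

$$\limsup_{n\to\infty}\Big\{\mathbb E\varphi\big(\sqrt n(\hat\tau-\tau)\big)-\min_\alpha\mathbb E\varphi\big(\sqrt n(\hat\tau_\alpha-\tau)\big)\Big\}\le0.$$

The estimator does not depend on $\varphi$. The competing weights $\alpha$ may depend on both $\varphi$ and $P$.

**Corollary 3.3.** *Assume (B), (U) and (V).*

*(a) For $z>0$, the interval $\hat\tau\pm z\hat\sigma/\sqrt n$ has limiting coverage $\mathbb P(|G|\le z)$. Its expected length is at most*

$$2z\min_\alpha\{\mathbb E(\hat\tau_\alpha-\tau)^2\}^{1/2}+o(n^{-1/2}).$$

*(b) Suppose that, along a subsequence, $\hat\sigma\xrightarrow{d}\sigma$ and $\sqrt n(\hat\tau_\alpha-\tau)\xrightarrow{d}W$ with bounded second moments. Then $W$ has the law of $\sigma G+E$, where $G$ is independent of $\sigma$ and $\mathbb E[E\mid\sigma G]=0$.*

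*Proof.* Part (a) follows from the two theorems and Jensen's inequality. For (b), uniform integrability gives $\mathbb E\varphi(\sigma G)\le\mathbb E\varphi(W)$ for every convex Lipschitz $\varphi$. Strassen's theorem [20] states that two integrable laws ordered in this way admit a martingale coupling. ∎

Thus the interval in (a) is asymptotically no longer than a Wald interval built from the true standard deviation of the best cross-fit estimator. That oracle interval is infeasible and, as (2) shows, need not have the right coverage.

## 4. Applications

**Randomized experiments.** Suppose that $\pi$ is known and bounded away from $0$ and $1$, that $Y$ is bounded, and that the outcome fits are clipped to a bounded range. Then (1) satisfies (B), and it satisfies (U) exactly.

Let $h$ be the efficient influence function. The difference $\psi_S-\tau-h$ equals $A-\pi(X)$ times a function of $X$, so it is orthogonal to $h$. Hence (V) holds whenever the efficiency bound stays away from zero.

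The outcome learner may be a lasso, a forest, an interpolating network or a model selection pipeline, in any dimension. If $\lambda$ indexes a finite grid of penalties, then $\hat\tau$ is at least as accurate as the best penalty on the grid, with the cross-fit covariance taken into account.

**Observational studies.** Suppose that $\pi=\pi_\beta$ is logistic in a bounded, fixed-dimensional function $\tilde X$ of $X$. Let $\beta$ lie in a fixed ball, and let the eigenvalues of $\mathbb E\tilde X\tilde X^\top$ be bounded below. Outcomes and outcome fits are bounded and otherwise arbitrary.

Set aside a pilot sample of size $\lfloor n/\log n\rfloor$, and let $\hat\beta$ be its maximum likelihood estimate over the ball. Write $\psi_{S,\beta}$ for (1) with $\hat\pi=\pi_\beta$, and put $s_\beta=(A-\pi_\beta(X))\tilde X$. Following the familiar device of projecting out the propensity model's score (see [4]), use

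$$\psi_S=\psi_{S,\hat\beta}-\hat\theta_S^\top s_{\hat\beta}.$$

Here $\hat\theta_S$ is the pilot least squares coefficient of $\psi_{S,\hat\beta}$ on $s_{\hat\beta}$, projected onto a large fixed ball. A Taylor expansion gives

$$P\psi_S-\tau=-\big\{P(\psi_{S,\beta}s_\beta)-P(s_\beta s_\beta^\top)\hat\theta_S\big\}^\top(\hat\beta-\beta)+O(\|\hat\beta-\beta\|^2).$$

By Hoeffding's inequality and strong concavity of the log-likelihood, both factors are $O(n^{-2/5})$ outside an event of probability $\exp(-n^{1/6})$. Apply Markov's inequality and a union bound over $\lambda$ and $|S|$. With probability tending to one, (U) holds conditionally on the pilot for a small $\delta$.

Condition (V) holds as before, since $\psi_S$ is uniformly within $O(n^{-2/5})$ of a score that uses the true propensity. The results of Section 3 therefore apply to these scores, conditionally on the pilot.

## 5. Proof Ideas and Proofs of the Theorems

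We first assume $P\psi_S^\lambda=\tau$ exactly. Appendix E removes this restriction. Until the end of this section, $L$ is fixed and satisfies $1-1/L\ge t$. Constants $C$ may depend on $(M,\delta,\rho,N,L)$. Constants $C_0$ depend only on $(M,\rho)$.

For a set function with values in a Euclidean space, define

$$\mathcal E_T(f)=\sum_k|D_kf(T)|^2,\qquad \iota_T(f)=\frac1{\sqrt n}\max_{s\in[-1,1]^n}\Big|\sum_ks_kD_kf(T)\Big|.$$

Without the subscript, we take the supremum over $T$ and over the data. Always $\iota^2\le\mathcal E$.

The energy $\mathcal E$ measures the total effect of single observations. It does not vanish in the proportional regime, and it is the source of cross-fit covariance. The quantity $\iota$ measures whether these effects can add up in a common direction, as they do in (2). Our aim is to make $\iota$ small while leaving the energy of order one.

Let $n^{-1/4}\le\eta\to0$. Call a field $u$ *$\eta$-regular* if its entries are bounded and

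$$\mathcal E(u)+\mathcal E(Du)\le C,\qquad\iota(u)+\iota(Du)\le C\eta.$$

Call a field *centered* if $\mathbb E[a_j(T)\mid Z_{-j}]=0$ for all $j,T$. Write $a^\circ$ for the centered version of $a$, and put

$$F^a(T)=n^{-1/2}\sum_ja_j^\circ(T).$$

For admissible $a$, we have $a^\circ(T)=a(T)-\tau1_T$.

### 5.1. Four ingredients

**Lemma 5.1 (Thinning).** *Let $0<p<1$. Then $D_kB_p=B_pD_k$ and*

$$\mathcal E_T(B_pf)\le\frac{\mathbb E_{R_p}|f(T\cap R_p)|^2}{p(1-p)},\qquad \mathcal E_T(DB_pf)\le C_p\,\mathbb E_{R_p}|f(T\cap R_p)|^2.$$

*Moreover, $\iota(B_pf)\le\iota(f)/p$ and $\iota(DB_pf)\le C_p\,\iota(f)$.*

**Proposition 5.2 (Stein identity).** *Let $u,a$ be bounded centered fields, evaluated at a fixed $T$. Then*

$$\mathbb EF^uF^a=\mathbb E\operatorname{tr}_n(Du\,Da).\tag{8}$$

*Suppose that $u$ is $\eta$-regular, and put $V=\operatorname{tr}_n((Du)^2)$. If $g$ has bounded first and second derivatives, then*

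$$\Big|\mathbb E\big[F^ag(F^u,V)\big]-\mathbb E\big[\operatorname{tr}_n(Du\,Da)\,\partial_1g(F^u,V)\big]\Big|\le C\sqrt\eta\,(1+\mathcal E(a)).\tag{9}$$

*The constant depends on $g$ only through the bounds on these derivatives.*

Only $u$ has to be regular in (9). This is what lets us compare with a cross-fit estimator that is not normal. That estimator is represented by

$$z^\lambda=B_{t^2}y^\lambda=\mathbb E_\mu[f_\omega\mid\lambda].$$

The next statement is the core of the paper. It is deterministic.

**Proposition 5.3 (Reweighting).** *Let $u$ be admissible and $\eta$-regular, and let $\Lambda=\lfloor\log\log\log(1/\eta)\rfloor$. Then $a=\mathcal A(u,\Lambda)$ is admissible. Uniformly over $T$ and the data:*

*(a) $\iota(a)\le C\Lambda^{-1/4}$ and $\mathcal E(a)\le\eta^{-o(1)}$;*

*(b) $\operatorname{tr}_n((Da)^2)\le C_0+o(1)$;*

*(c) $\operatorname{tr}_n(Du\,Da)\le\min_\lambda\operatorname{tr}_n(Du\,Dz^\lambda)+o(1)$.*

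Let $\Phi$ be the class of convex $C^3$ functions for which $|\varphi'(0)|$, $\sup|\varphi''|$ and $\sup|\varphi'''|$ are at most one.

**Lemma 5.4 (Benchmark).** *Let $z=\sum_\lambda\alpha_\lambda z^\lambda$ and fix $p\in[t,1]$. Uniformly over $\alpha$ and $\varphi\in\Phi$,*

$$\mathbb E\varphi\big(F^z(R_p)/p\big)\le\mathbb E\varphi\big(\sqrt n(\hat\tau_\alpha-\tau)\big)+C_0\sqrt{1-p}+o(1).$$

### 5.2. Normality for fixed $L$

The Jacobian of $u_0$ is diagonal, and $\iota(u_0),\iota(Du_0)\le M/\sqrt n$. Hence $u_0$ is $\eta_0$-regular. By Proposition 5.3(a) and Lemma 5.1, each $u_l$ is admissible and $\eta_l$-regular. The field $u_l^\circ$ is $\eta_l$-regular too.

Take $u=u_L$ and $T=[n]$. Put $F=F^u=\sqrt n(\hat\tau-\tau)$ and $V=\operatorname{tr}_n((Du^\circ)^2)$. Then $V$ is bounded, $\mathbb EF^2=\mathbb EV$ by (8), and $\hat\sigma^2=(V-F^2/n)_+$.

Let $(F_\infty,V_\infty)$ be a subsequential limit in law. Apply (9) with both fields equal to $u^\circ$ and $g(x,v)=e^{i\theta x}k(v)$, where $k$ is smooth and compactly supported. This gives

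$$\mathbb E\big[F_\infty e^{i\theta F_\infty}k(V_\infty)\big]=i\theta\,\mathbb E\big[V_\infty e^{i\theta F_\infty}k(V_\infty)\big].$$

The conditional characteristic function $\phi(\theta)=\mathbb E[e^{i\theta F_\infty}\mid V_\infty]$ therefore solves $\phi'=-\theta V_\infty\phi$ almost surely. This holds first for rational $\theta$, and then for all $\theta$ by continuity. So $\phi(\theta)=\exp(-\theta^2V_\infty/2)$. Since $|\phi|\le1$, we also get $V_\infty\ge0$. The first two claims of Theorem 3.1 follow.

Now assume (V). The field $u_j^\circ(T)-1\{j\in T\}h(Z_j)$ is centered and regular. By the argument just given, its variance statistic has nonnegative limits:

$$V-\frac2n\sum_ju_j^\circ h(Z_j)+\frac1n\sum_jh(Z_j)^2\ge-o_p(1).$$

Apply (8) to the centered version of the field $u_j^\circ(T)h(Z_j)$, whose expected energy is bounded. Together with (V), this shows that $n^{-1}\sum_ju_j^\circ h(Z_j)=Ph^2+o_p(1)$. Hence $V\ge\delta-o_p(1)$, and the studentized CLT follows.

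### 5.3. Risk for fixed $L$

Fix $\varphi\in\Phi$ and $\alpha$, and let $z=\sum_\lambda\alpha_\lambda z^\lambda$. Put $p_l=(1-L^{-2})^{L-l}\ge1-1/L$. At step $l$, write

$$u=u_l,\qquad a=\mathcal A(u_l,\Lambda_l),\qquad\gamma=\frac1{l+1}.$$

For $b\in\{u,a,z\}$, put $X_b=F^b(R_{p_l})/p_l$, with the same random set. Let $\mathcal R_l=\mathbb E\varphi(X_u)$. The risk of $\hat\tau$ is $\mathcal R_L$.

The intersection of $R_{p_{l+1}}$ with an independent $R_{1-L^{-2}}$ has the law of $R_{p_l}$. So (6) and Jensen's inequality give

$$\mathcal R_{l+1}\le\mathbb E\varphi\big((1-\gamma)X_u+\gamma X_a\big).\tag{10}$$

By (8), $\mathbb EF^a(T)^2=\mathbb E\operatorname{tr}_n((Da)^2)-\tau^2|T|/n$. Proposition 5.3(b) then gives $\mathbb EX_a^2\le C_0+o(1)$. Using (10) for the square function, induction gives the same bound for $\mathbb EX_u^2$. Also $\mathbb EX_z^2\le C_0$, by (8) and Lemma 5.1. Taylor's theorem now yields

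$$\mathcal R_{l+1}\le\mathcal R_l+\gamma\,\mathbb E[\varphi'(X_u)(X_a-X_u)]+C_0\gamma^2+o(1).\tag{11}$$

Condition on $R_{p_l}$, and apply (9) to $a^\circ$ and to $z^\circ$ with $g(x,v)=\varphi'(x/p_l)$. The errors vanish by Proposition 5.3(a) and Lemma 5.1. We obtain

$$\mathbb E[\varphi'(X_u)(X_a-X_z)]=p_l^{-2}\,\mathbb E\big[\varphi''(X_u)\operatorname{tr}_n\big(Du^\circ(Da-Dz)\big)\big]+o(1).$$

Replacing $Du^\circ$ by $Du$ changes the trace by $\tau(F^a-F^z)/\sqrt n$, which tends to zero in $L^2$. Since $\varphi''\ge0$ and Proposition 5.3(c) holds pointwise, the right side is at most $o(1)$. This is why one algorithm serves every convex loss.

We may thus replace $X_a$ by $X_z$ in (11). Convexity gives $\varphi'(X_u)(X_z-X_u)\le\varphi(X_z)-\varphi(X_u)$. Therefore

$$(l+1)\mathcal R_{l+1}\le l\,\mathcal R_l+\mathbb E\varphi(X_z)+\frac{C_0}{l+1}+o(1).$$

Sum over $l$, divide by $L$ and apply Lemma 5.4:

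$$\mathbb E\varphi\big(\sqrt n(\hat\tau-\tau)\big)\le\mathbb E\varphi\big(\sqrt n(\hat\tau_\alpha-\tau)\big)+C_0L^{-1/2}+o(1).\tag{12}$$

### 5.4. Letting $L$ grow

For fixed $L$, the limits above hold along every sequence of instances. They are therefore uniform over instances, and (12) is also uniform over $\alpha$ and $\Phi$. Choose $L_n\to\infty$ so slowly that each of the following is at most $1/L_n$:

- the $o(1)$ terms in (12) and in the bound $\mathbb EF^2\le C_0+o(1)$;
- the bounded Lipschitz distance between the laws of $(F,\hat\sigma)$ and $(\hat\sigma G,\hat\sigma)$;
- $|\mathbb E\hat\sigma^2-\mathbb EF^2|$;
- under (V), $\mathbb P(\hat\sigma^2<\delta/2)$.

This proves Theorem 3.1. It also proves Theorem 3.2 for positive multiples of members of $\Phi$, which include $x^2$. Every convex Lipschitz function is a uniform limit of such functions, by Gaussian mollification. ∎

## 6. Discussion

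For conditionally unbiased scores, non-normal behavior of cross-fitting is never needed for accuracy. It can be removed with only black-box access to the learner, and what remains can be studentized.

Three questions are left open. First, the estimator as defined averages over all subsamples and has iterated-logarithm rates. A practical version with polynomial error bounds would be valuable. Second, we assume bounded scores and a training fraction below one, which excludes leave-one-out competitors. Third, when both nuisances are inconsistent, the conditional bias of the score fluctuates on at least the $n^{-1/2}$ scale. Controlling that term appears to require model-specific information of the kind used in [5, 15].

## Appendix A. Deletion and thinning

**Proof of Lemma 5.1.** Commutation follows from the definitions. Put

$$\chi_k=\frac{1\{k\in R_p\}-p}{1-p}.$$

These variables are orthogonal, with variance $p/(1-p)$, and $D_kB_pf(T)=p^{-1}\mathbb E_{R_p}[\chi_kf(T\cap R_p)]$. Bessel's inequality gives the first bound. Applying it twice, with $B_p=B_{\sqrt p}B_{\sqrt p}$, gives the second.

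For fixed $s\in[-1,1]^n$, the set function $g=\sum_ks_kD_kf$ is bounded by $\sqrt n\,\iota(f)$. We have

$$\sum_ks_kD_kB_pf=B_pg,\qquad\sum_ks_kD_kDB_pf=DB_pg.$$

The last two bounds follow, the latter from $|DB_pg(T)|^2=\mathcal E_T(B_pg)$. ∎

We need two more estimates. First, for any set function $f$,

$$\mathbb E_{R_p}|f(T)-f(T\cap R_p)|\le2(1-p)\sqrt{n\,\mathcal E(f)}.\tag{13}$$

To see this, delete the $d$ indices outside $R_p$ in random order. The $i$th is uniform among the $n-i+1$ remaining indices, so it changes $f$ by at most $\{\mathcal E(f)/(n-i+1)\}^{1/2}$ in mean. These bounds sum to at most $2d\{\mathcal E(f)/n\}^{1/2}$, and $\mathbb Ed=(1-p)n$.

Second, let $u$ be $\eta$-regular, let $c=Du(T)$, and let $f$ be $\mathbb R^n$-valued with bounded entries. Then

$$\sum_i\Big(\sum_jc_{ij}f_j(T\setminus i)\Big)^2\le Cn^2\eta\,\big(1+\mathcal E_T(f)^{1/2}\big).\tag{14}$$

Indeed, the inner sum equals $(cf)_i-(c\,Df)_{ii}$. By the definition of $\iota$, we have $\|cs\|\le Cn\eta$ for all $s\in[-1,1]^n$. Hence $\|cf\|\le Cn\eta$, and each row of $c$ has $\ell^1$ norm at most $Cn\eta$. The latter gives $\max_i|(c\,Df)_{ii}|\le Cn\eta$. Finally, $\sum_i|(c\,Df)_{ii}|\le n|c||Df|$. Together these prove (14).

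## Appendix B. Proof of Proposition 5.2

The variable $u_j$ is centered given $Z_{-j}$, and $a_i(T\setminus j)$ does not involve $Z_j$. Likewise, $D_ja_i$ is centered given $Z_{-i}$, and $u_j(T\setminus i)$ does not involve $Z_i$. Hence

$$\mathbb E[u_ja_i]=\mathbb E[u_j\,D_ja_i]=\mathbb E[D_iu_j\,D_ja_i].$$

Summing over $i,j$ proves (8).

Write $F=F^u$ and $c=Du$. Each $D_ku$ is a centered field, so (8) gives

$$\sum_k\mathbb E(D_kF)^2\le\mathbb E\,\mathcal E_T(c)\le C.\tag{15}$$

Also $D_kV=2\operatorname{tr}_n(c\,D_kc)-\operatorname{tr}_n((D_kc)^2)$. Taking $s_k$ to be the sign of the first term in the definition of $\iota(c)$, we get

$$\sum_k|D_kV|\le C(\sqrt n\,\eta+1),\qquad\sum_k(D_kV)^2\le C.\tag{16}$$

Regard $g=g(F,V)$ and $g_1=\partial_1g(F,V)$ as set functions. Taylor's theorem gives $D_ig=g_1D_iF+O(|D_iV|+(D_iF)^2)$. Since $a$ is centered and bounded, (15) and (16) yield

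$$\mathbb E[F^ag]=\frac1{\sqrt n}\sum_i\mathbb E[a_iD_ig]=\frac1n\sum_{i,j}\mathbb E[c_{ji}a_ig_1]+O(\eta).$$

Now $c_{ji}$ is centered given $Z_{-j}$. Therefore

$$\mathbb E[c_{ji}a_ig_1]=\mathbb E[c_{ji}D_j(a_ig_1)]=\mathbb E[c_{ji}(D_ja_i)g_1]+\mathbb E[c_{ji}\,a_i(T\setminus j)\,D_jg_1].$$

After summing and dividing by $n$, the first terms give $\mathbb E[\operatorname{tr}_n(c\,Da)g_1]$. For the second terms, (15) and (16) give $\sum_j\mathbb E(D_jg_1)^2\le C$. By Cauchy–Schwarz and (14), their contribution is at most $C\sqrt\eta\,(1+\mathcal E(a))$. ∎

## Appendix C. Proof of Proposition 5.3

The data are fixed throughout. Write $c=Du$. Let $K$ denote any quantity bounded by $\exp(C4^\Lambda)$. Our choice of $\Lambda$ gives $K\le\eta^{-o(1)}$. In particular, $K\eta^b\to0$ and $Kn^{-b}\to0$ for every $b>0$.

The entries of $f_\omega$ are bounded by $M/t$. By Lemma 5.1, the energies of $f_\omega$, of $Df_\omega$ and of each scalar coordinate $f_{\omega,j}$ are at most $C_0$. Hence

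$$\ell_\omega(T)=\operatorname{tr}_n\big(c(T)Df_\omega(T)\big)$$

is bounded by $C$.

Fix one of the values $\zeta\ge4^{-\Lambda}$ in (5). Problem (4) is strictly convex on a finite simplex. Its solution has density

$$q_\omega(T)\propto\exp\Big\{-\frac{\ell_\omega(T)+\varepsilon\langle f_\omega(T),v(T)\rangle}\zeta\Big\},\qquad v(T)=\mathbb E_\mu[q_\omega(T)f_\omega(T)],\tag{17}$$

with respect to $\mu$. Thus $K^{-1}\le q\le K$.

The density $q_\omega(T\setminus j)$ depends neither on $Z_j$ nor on whether $j\in R$. The weights $q_\omega(T\setminus j)1\{j\in R\}/t$ therefore have $\mu$-mean one. It follows that $a^\zeta$, and hence $a$, is admissible. We analyze $v$ first and return to $a^\zeta$ in Step 5.

**Step 1: deleting one observation.** Fix $T$. Write $\nu=\nu_{T,\zeta}$ and

$$\tilde f=f_\omega(T)-v(T),\qquad d_i=D_iv(T),\qquad\chi_i=\frac{1\{i\in R\}-t}{1-t}.$$

With tensor products taken for $\langle\cdot,\cdot\rangle$, define

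$$\Gamma=\mathbb E_\nu[\tilde f\otimes\tilde f],\qquad\Gamma_i=\mathbb E_\nu[\chi_i\tilde f\otimes\tilde f],\qquad m_i=\mathbb E_\nu[\chi_i\tilde f].$$

Bessel's inequality under $\mu$ gives

$$\sum_i\big\{(\mathbb E_\nu\chi_i)^2+|m_i|^2+\|\Gamma_i\|_{\rm HS}^2\big\}\le K.\tag{18}$$

Put $e_i=\operatorname{tr}_n(D_ic(T)\,Df_\omega(T))$. Regularity of $u$ gives, for every $\omega$,

$$\sum_i|e_i|\le C\sqrt n\,\eta,\qquad\sum_ie_i^2\le C.\tag{19}$$

Nothing in (17) at $T\setminus i$ depends on whether $i\in R$. We may therefore condition $\mu$ on $i\notin R$, which multiplies it by $1-\chi_i$. On this event,

$$f_\omega(T\setminus i)=f_\omega(T),\qquad\ell_\omega(T\setminus i)=\ell_\omega(T)-e_i.$$

So the equation for $v(T\setminus i)$ reads

$$\mathbb E_\nu\Big[(\tilde f+d_i)(1-\chi_i)\exp\Big\{\frac{e_i+\varepsilon\langle\tilde f,d_i\rangle}\zeta\Big\}\Big]=0.\tag{20}$$

Equivalently, $d_i$ minimizes the $1$-strongly convex function

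$$d\mapsto\frac12|d|^2+\frac\zeta\varepsilon\log\mathbb E_\nu\big[(1-\chi_i)e^{(e_i+\varepsilon\langle\tilde f,d\rangle)/\zeta}\big].$$

Its norm is thus at most the norm of the gradient at zero. Since $\mathbb E_\nu\tilde f=0$, this gives $|d_i|\le K(|m_i|+\mathbb E_\nu|e_i|)$. By (18) and (19),

$$\mathcal E(v)\le K.\tag{21}$$

Expanding the exponential in (20) now gives

$$\Big(I+\frac\varepsilon\zeta\Gamma\Big)d_i=m_i+(\mathbb E_\nu\chi_i)d_i+\frac\varepsilon\zeta\Gamma_id_i+O\big(K\,\mathbb E_\nu|e_i|+K|d_i|^2\big).$$

Put $Q=(I+\varepsilon\Gamma/\zeta)^{-1}$. By (18), (19), (21) and Cauchy–Schwarz,

$$d_i=Qm_i+r_i,\qquad\sum_i|r_i|\le K\sqrt n\,\eta.\tag{22}$$

**Step 2: bounding the main term by entropy.** We need bounds on $Qm_i$ that do not involve $K$. Write $H=\mathrm{KL}(\nu\|\mu)$, $\Xi=\mathbb E_\nu\chi\chi^\top$ and $A_t=(1-t)^{-2}$.

Hoeffding's lemma gives $\mathbb E_\mu e^{s^\top\chi}\le e^{A_t\|s\|^2/8}$. Integrate over a Gaussian $s$ in the range of an orthogonal projection $\Pi$ of rank $k$. This yields $\mathbb E_\mu\exp(\|\Pi\chi\|^2/A_t)\le2^{k/2}$. The entropy inequality $\mathbb E_\nu g\le H+\log\mathbb E_\mu e^g$ then gives

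$$\operatorname{tr}(\Xi\Pi)\le A_t(H+k).$$

Take $\Pi$ to project onto the eigenvectors of $\Xi$ with eigenvalues above $2A_t$. Then $2A_tk\le A_t(H+k)$, so $k\le H$. Consequently

$$\operatorname{tr}(\Xi\Pi)\le2A_tH,\qquad\|\Xi(I-\Pi)\|_{\rm op}\le2A_t.\tag{23}$$

Define two linear maps:

$$\mathsf X:(\mathbb R^n,\|\cdot\|)\to L^2(\nu),\quad \mathsf Xs=s^\top\chi;\qquad \mathsf W:L^2(\nu)\to(\mathbb R^n,|\cdot|),\quad \mathsf Wg=\mathbb E_\nu[\tilde fg].$$

Then $\mathsf X^*\mathsf X=\Xi$ and $\mathsf W\mathsf W^*=\Gamma$, and $Qm_i$ is the $i$th column of $Q\mathsf W\mathsf X$. Moreover,

$$\|Q\mathsf W\|_{\rm HS}^2\le\operatorname{tr}\Gamma\le\frac{M^2}{t^2},\qquad\|Q\mathsf W\|_{\rm op}^2\le\sup_{x\ge0}\frac{x}{(1+\varepsilon x/\zeta)^2}\le\frac\zeta\varepsilon.$$

Split $\mathsf X=\mathsf X(I-\Pi)+\mathsf X\Pi$ and use (23). We obtain

$$\sum_i|Qm_i|^2\le C_0\Big(1+\frac{\zeta H}\varepsilon\Big),\qquad\frac1n\max_{s\in[-1,1]^n}\Big|\sum_is_iQm_i\Big|^2\le C_0\frac{\zeta(1+H)}\varepsilon.\tag{24}$$

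**Step 3: averaging over $\zeta$.** Let $J(\zeta)$ be the minimum in (4), and let $H_\zeta$ be the relative entropy of its minimizer. We have $|J(\zeta)|\le C$. Using $\nu_{T,\zeta}$ as a candidate at $\zeta/2$ gives

$$\zeta H_\zeta\le2\{J(\zeta)-J(\zeta/2)\}.$$

This telescopes over the dyadic values in (5). The average of $\zeta(1+H_\zeta)/\varepsilon$ over those values is therefore at most $C/(\Lambda\varepsilon)=C\Lambda^{-1/2}$.

Let $\bar v$ be the average of the corresponding functions $v$. By (22), (24) and convexity, $\iota(\bar v)\le C\Lambda^{-1/4}$. At every $T$, we can also write

$$D\bar v=b'+b'',\qquad|b'|^2\le C_0+o(1),\qquad\sum_i|b''_{\cdot i}|\le K\sqrt n\,\eta.\tag{25}$$

**Step 4: the effect of the changing weights.** By (21) and the product rule, the exponent in (17) has energy at most $K$ for every $\omega$. It is also bounded by $C/\zeta$. Exponentiating and normalizing gives $\mathcal E(q_\omega)\le K$.

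A second application of the product rule gives

$$D_iv_j=\mathbb E_\mu[q_\omega\,D_if_{\omega,j}]+\mathbb E_\mu[(D_iq_\omega)\,f_{\omega,j}(T\setminus i)].\tag{26}$$

Hence every row of $Dv$ has Euclidean norm at most $K$.

Multiply (26) by $c_{ij}/n$ and sum over $i,j$. The first term gives $\mathbb E_\nu\ell_\omega$. By Cauchy–Schwarz and (14), the second is at most $K\sqrt\eta$ in absolute value.

The last two terms in (4) are nonnegative. Comparing $\nu$ with the candidate $\mu(\cdot\mid\lambda)$ therefore gives

$$\mathbb E_\nu\ell_\omega\le\operatorname{tr}_n(c\,Dz^\lambda)+C_0\varepsilon+\zeta\log N.$$

Averaging over $\zeta$, we conclude that for all $T$ and $\lambda$,

$$\operatorname{tr}_n(c\,D\bar v)\le\operatorname{tr}_n(c\,Dz^\lambda)+o(1).\tag{27}$$

**Step 5: returning to the admissible field.** We have $v_j-a_j^\zeta=\mathbb E_\mu[(D_jq_\omega)f_{\omega,j}]$. Thus $|v-a^\zeta|^2\le K/n$ at every $T$.

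Put $p=1-n^{-3/4}$ and $\tilde v=B_p\bar v$. By Lemma 5.1,

$$\mathcal E(a-\tilde v)\le Kn^{-1/4}.$$

Also $\mathcal E(\tilde v)\le K$, by (21) and commutation. It is therefore enough to prove (a), (b) and (c) for $\tilde v$.

Part (a) follows from Step 3 and Lemma 5.1.

For (c), use (13) to replace $c(T)$ by $c(T\cap R_p)$. Then apply (27), and use (13) again for $c$ and $Dz^\lambda$:

$$\operatorname{tr}_n(c\,D\tilde v)(T)=p^{-1}\,\mathbb E_{R_p}\operatorname{tr}_n(c\,D\bar v)(T\cap R_p)+O(Kn^{-1/4})\le\operatorname{tr}_n(c\,Dz^\lambda)(T)+o(1).$$

For (b), let $b=D\tilde v(T)$. By convexity, $b$ has a decomposition as in (25), and its rows have Euclidean norm at most $K$. Let

$$\mathcal I=\{i:|b''_{\cdot i}|>n^{-1/2}\}.$$

This set has at most $K\eta n$ elements, and $\sum_{i\notin\mathcal I}|b''_{\cdot i}|^2\le K\eta$. So the terms of $\operatorname{tr}_n(b^2)$ with both indices outside $\mathcal I$ sum to at most $C_0+o(1)$. The remaining terms sum to at most

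$$\frac2n\sum_{i\in\mathcal I}\|b_{i\cdot}\|\,\|b_{\cdot i}\|\le\frac Kn\sqrt{K\eta n}\,\sqrt n\,|b|\le K\sqrt\eta=o(1).$$

This proves (b). ∎

## Appendix D. Proof of Lemma 5.4

Let $y=\sum_\lambda\alpha_\lambda y^\lambda$ and $k=\lfloor\rho n\rfloor$. A uniform tuple from a uniform subset is a uniform tuple. Hence $z_j(T)$ and $y_j(T)$ differ only through the event that $(T\cap R_{t^2})\setminus j$ has fewer than $k$ elements. For $T=R_p$ this event has exponentially small probability, because $pt^2\ge\rho^{3/4}>\rho$. We may thus replace $z$ by $y$.

For $|T|>k$, put $U_T=|T|^{-1}\sum_jy_j(T)$. Then

$$\frac{F^y(T)}p=\frac{|T|}{pn}\sqrt n\,(U_T-\tau).$$

The statistic $U_T$ averages a kernel $\Psi(Z_j;Z_S)$ over $j\in T$ and $k$-subsets $S\subseteq T\setminus j$. This kernel is bounded by $M$, is symmetric in $Z_S$, and has conditional mean $\tau$ given $Z_S$. Its Hoeffding decomposition [14] therefore has the form

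$$\Psi-\tau=\sum_{m=0}^k\ \sum_{S'\subseteq S,\ |S'|=m}\Psi_m(Z_j;Z_{S'}),$$

where $\Psi_m$ is centered in each argument.

Let $\tilde\Psi_m$ be the symmetrization of $\Psi_m$ in all $m+1$ arguments. Put $w_m=\binom km\mathbb E\tilde\Psi_m^2$, so that $\sum_mw_m\le M^2$. Orthogonality gives

$$\operatorname{Var}U_T=\frac1{|T|}\sum_m(m+1)\frac{\binom km}{\binom{|T|-1}m}\,w_m.$$

When $|T|/n\to p$, the coefficient of $w_m$ in $n\operatorname{Var}U_T$ tends to $(m+1)\rho^mp^{-m-1}$. The convergence is uniform in $m$, because the ratio of binomial coefficients is at most $\{k/(|T|-1)\}^m$.

Since $U_{[n]}$ is the permutation average of $U_T$, we get

$$n\,\mathbb E(U_T-U_{[n]})^2=n\big(\operatorname{Var}U_T-\operatorname{Var}U_{[n]}\big)\le M^2\sup_m(m+1)\rho^m(p^{-m-1}-1)+o(1).$$

The supremum is at most $C_0(1-p)$. By concentration of $|R_p|$, the variable $F^z(R_p)/p$ is thus within $C_0\sqrt{1-p}+o(1)$ of $\sqrt n(U_{[n]}-\tau)$ in $L^2$. Both have second moments at most $C_0+o(1)$, and $|\varphi'(x)|\le1+|x|$. Their expected losses therefore differ by at most $C_0\sqrt{1-p}+o(1)$.

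Finally, $U_{[n]}$ is the permutation average of $\hat\tau_\alpha$. Jensen's inequality completes the proof. ∎

## Appendix E. Approximately unbiased scores

Assume the general form of (U). Lemma 5.1 and Proposition 5.3 are deterministic and are unaffected. Lemma 5.4 applies to the recentered scores $\psi_S-P\psi_S+\tau$, and recentering changes $\hat\tau_\alpha$ by $o(n^{-1/2})$ in $L^2$.

For an admissible field in the construction, write

$$a(T)=a^\circ(T)+\tau1_T+\beta^a(T).$$

The entry $\beta_j^a(T)$ is a weighted average of the biases $P\psi_S^\lambda-\tau$. For large $n$ we have $q\le K\le n$, so its weights are at most $n$ times a nonrandom probability vector. This property is preserved by thinning and by convex combinations.

Fix $T$. By (U) and Markov's inequality, the following hold outside an event of probability at most $\exp(-n^\delta/2)$.

- We have $|\beta_j^a(T')|\le2n^{-1/2-\delta}$ for every $j$ and every $T'$ obtained from $T$ by deleting at most one index. Hence $|D\beta^a(T)|\le4n^{-\delta}$.
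- If $u=B_pu'$ is an iterate in (6), then $\mathbb E_{R_p}|\beta^{u'}(T\cap R_p)|^2\le1/n$. Since $\beta^u=B_p\beta^{u'}$, Lemma 5.1 gives $\mathcal E_T(\beta^u)+\mathcal E_T(D\beta^u)\le C/n$.

For $u_0$, the bias is a constant multiple of $1_T$ and causes no difficulty. Thus, off the exceptional event, each $u_l^\circ$ satisfies the regularity bounds at $T$.

Appendix B uses these bounds only at $T$. All the terms in that proof are polynomially bounded in $n$, so the exceptional event contributes $o(1)$.

Finally, replacing $a^\circ$ by $a-\tau1_T$ changes $F^a$ by $O(n^{-\delta})$. It changes each trace in Section 5 by $O(Kn^{-\delta})=o(1)$. The arguments of Sections 5.2–5.4 therefore hold with additional $o(1)$ errors. ∎
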